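\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{define}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\SADD}{\overline{\mathrm{ADD}}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\begin{document}

\title{On the Number of Charts Needed for Bayesian Quickest Change-Point Detection with Unknown Post-Change Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the number of Shiryaev--Roberts charts needed to detect a geometrically distributed change-point with an unknown post-change parameter is studied. Geng, Bayraktar and Lai run one chart for each point of a grid and stop when some chart crosses a threshold, which is only $\epsilon$-optimal over an interval of parameters. We keep a fixed bank of charts, but allow any alarm region that is monotone or is stable under small reading errors. For compact families satisfying an exponential moment condition, we determine the least number of charts for $\epsilon$-optimality up to an additive two. This number is of order $\log(1/\epsilon)$ for Cauchy shifts and of order $\epsilon^{-1/3}$ for Laplace shifts, whereas the grid rule needs at least order $\epsilon^{-1/2}$. For $L$ independent sources from one-parameter exponential families with one-sided unknown parameters, $L+1$ charts are necessary and sufficient for $\epsilon=0$, and no window is needed. For monotone regions and likelihood ratio charts in a one-sided one-parameter exponential family, we find the best first-order delay of every grid. For a Gaussian mean, this gives the exact number of such charts needed for $\epsilon=0$, and shows that a doubling grid suffices.
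\end{abstract}

\section{Introduction}

Many monitoring systems have to react to a change whose size is not known in advance. A spectrum sensor does not know the power of the next transmitter, and a process engineer does not know how far a fault will move a mean. Quickest change-point detection (QCD) models such tasks. In the Bayesian formulation the change-point is geometric, and the Shiryaev--Roberts (SR) statistic gives the optimal rule when both distributions are known \cite{Shiryaev}. In the non-Bayesian formulation the CUSUM statistic plays a similar role \cite{Lorden71}. Either statistic, called a chart, is a single number that is updated recursively.

Geng, Bayraktar and Lai \cite{GBL} treat an unknown post-change parameter $\lambda\in\Lambda$ by running one chart for each point of a finite grid $\Lambda_D$. Their M-SR and modified M-SR procedures stop when any chart crosses a threshold. These procedures are asymptotically optimal on $\Lambda_D$, and they lose at most a fraction $\epsilon$ of efficiency on $\Lambda$ if the grid is fine enough. For $L$ independent sources with $I_1,\ldots,I_L$ candidate parameters, the same authors give a window-based procedure. It stores on the order of $m_\alpha\sum_l I_l$ numbers, where the window length $m_\alpha$ grows at least like $|\log\alpha|$ at false alarm level $\alpha$.

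We ask how few charts are really needed. The charts remain fixed, and they neither adapt nor interact. However, the observer may choose their increments, and may look at their values jointly when deciding to stop. We require only that the alarm region be monotone or stable in the sense of Definition \ref{def:proc}. In this class we obtain three results.
\begin{enumerate}
\item Under the regularity assumption (A) of Section \ref{sec:model}, the least number of charts for $\epsilon$-optimality lies between $N(\epsilon)$ and $N(\epsilon)+2$. Here $N(\epsilon)$ is the least dimension of a linear space that approximates all the log-likelihood ratios. It is of order $\log(1/\epsilon)$ for Cauchy shifts and $\epsilon^{-1/3}$ for Laplace shifts.
\item In a one-sided one-parameter exponential family, we find the best monotone use of the charts of \cite{GBL}. Two neighboring charts can do the work of a whole interval of charts. For a Gaussian mean in $[\lo,\hi]\subset(0,\infty)$, we find the exact number of such charts needed for $\epsilon=0$. It is at most $1+\lceil\log_2(\hi/\lo)\rceil$, with equality when the hazard rate of the change is small.
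\item For $L$ independent sources from one-sided one-parameter exponential families, the least number of charts for $\epsilon=0$ is exactly $L+1$, even if each parameter ranges over an interval. In particular, two charts suffice for one source.
\end{enumerate}

The closest earlier works also stop at the first crossing of an individual chart. They include the 2-CUSUM procedure \cite{Dragalin}, the $\epsilon$-optimal schemes of \cite{Nikiforov}, and the grid designs of \cite{Han}. Geometric grids are used in \cite{Chen}. The SUM rule of \cite{Mei} does combine charts, one per source, but assumes that the post-change law of each affected source is known; see \cite{FS} for the second-order theory of that problem.

Other works obtain optimality over a continuum by leaving the multi-chart architecture. The procedure of \cite{LP} feeds a recursive estimate into the chart and uses a constant number of registers. Sliding windows are used in \cite{Xie,Halme}. The algorithm of \cite{Romano} stores candidate change times together with partial sums. Thus optimal procedures of low complexity are known. To our knowledge, it was not known that finitely many fixed charts can be optimal over an interval, and no lower bound on the number of charts was available for general alarm regions.

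Several of our tools are classical. Mixtures of SR statistics appear in \cite{Pollak}. Piecewise constant changes of measure are standard for reflected random walks \cite{Ganesh}. Approximation of densities by exponential families is studied in \cite{BS}, and linear widths in \cite{Pinkus}. Lemma \ref{lem:load}(i) extends the convexity of a CUSUM statistic in its reference value, which is closely related to the convex hull description in \cite{Romano}.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the first two results, and Section \ref{sec:ext} treats multiple sources. All proofs are collected in Section \ref{sec:proof}. Section \ref{sec:num} evaluates the formulas on the examples of \cite{GBL}, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}
\subsection{Problem Formulation}

Given the change-point $t$, the observations $X_1,X_2,\ldots$ are independent. They have a known density $g$ before time $t$, and density $f_\lambda$ from time $t$ on, where $\lambda\in\Lambda$ is unknown. The prior is $P(t>n)=(1-\rho)^n$, $n\ge0$, with $\rho\in(0,1)$ fixed. Write
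\[
\mu=|\log(1-\rho)|,\quad b=|\log\alpha|,\quad \ell_\lambda=\log\frac{f_\lambda}{g}+\mu,\quad d(\lambda)=D(f_\lambda,g)+\mu,
\]
where $D$ is the Kullback--Leibler divergence. The mean of a function of one observation with density $p$ is denoted by $\E_p$, and $\E_\lambda=\E_{f_\lambda}$. Thus $\E_\lambda\ell_\nu=d(\lambda)-D(f_\lambda,f_\nu)$. For the whole sequence, $P_k^\lambda$ is the law given $t=k$, $P_\pi^\lambda$ is its average over the prior, and $P_\infty$ is the law with no change.

A stopping time $\tau$ is evaluated by
\[
\ADD(\tau;\lambda)=\E_\pi^\lambda(\tau-t)^+,\qquad \PFA(\tau)=P_\pi^\lambda(\tau<t)=\E_\infty e^{-\mu\tau}.
\]
Some of our upper bounds also hold for the larger quantity $\SADD(\tau;\lambda)=\sup_k\E_k^\lambda(\tau-k)^+$.

When $\lambda$ is known, the least delay subject to $\PFA\le\alpha$ is $(1+o(1))b/d(\lambda)$ as $\alpha\to0$ \cite{TV}. Following \cite{Nikiforov,GBL}, for $0\le\epsilon<1$ we call a family $(\tau_\alpha)$ with $\PFA(\tau_\alpha)\le\alpha$ \emph{$\epsilon$-optimal} if
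\[
\limsup_{\alpha\to0}\frac{\ADD(\tau_\alpha;\lambda)}{b}\le\frac{1}{(1-\epsilon)d(\lambda)}\quad\text{for all }\lambda\in\Lambda.
\]
The case $\epsilon=0$ is first-order asymptotic optimality on all of $\Lambda$.

Let $\cM$ be the linear space of functions $\phi$ such that, for some $s>0$, both $\E_ge^{s|\phi|}$ and $\sup_\lambda\E_\lambda e^{s|\phi|}$ are finite. Functions that agree $g$-almost everywhere are identified. We assume throughout:

\noindent\textbf{(A)} $\Lambda$ is compact, $\lambda\mapsto f_\lambda$ is continuous in $L^1$, each $f_\lambda$ has the same null sets as $g$, and each $\ell_\lambda$ belongs to $\cM$.

All the specific families considered below satisfy (A).

\subsection{Charts and Alarm Regions}

Let $\cK=\{\phi\in\cM:\E_ge^\phi\le e^\mu\}$. A \emph{bank} of $I$ charts is given by increments $h_1,\ldots,h_I\in\cK$, each of which is positive with positive probability. Put $h=(h_1,\ldots,h_I)$ and
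\[
S^i_{k:n}=\sum_{q=k}^nh_i(X_q),\qquad R_n^i=\sum_{k=1}^ne^{S^i_{k:n}},\qquad C_n^i=\max_{1\le k\le n}e^{S^i_{k:n}}.
\]
For $h_i=\ell_{\lambda_i}$, these are the statistics of the M-SR and modified M-SR procedures. The chart vector $W_n$ is either $(\log R_n^i)_i$ or $(\log C^i_n)_i$. Every result below holds for both choices. Distances between chart vectors are measured in the maximum norm, and inequalities and positive parts are taken coordinatewise.

\begin{define}\label{def:proc}
For a Borel set $A\subset\mathbb R^I$, let $\tau(A)=\inf\{n\ge1:W_n\in A\}$. A \emph{multi-chart procedure} consists of a bank that does not depend on $\alpha$, and regions $A_\alpha$ such that $\tau_\alpha=\tau(A_\alpha)$ satisfies $\PFA(\tau_\alpha)\le\alpha$.
\begin{itemize}
\item It is \emph{monotone} if $w\in A_\alpha$ and $w'\ge w$ imply $w'\in A_\alpha$.
\item It is \emph{stable} if for every $\theta\in(0,1)$ there is an $\eta>0$ such that, for all small $\alpha$, the entrance time into the $\eta b$-neighborhood of $A_\alpha$ has $\PFA\le\alpha^\theta$.
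\end{itemize}
Let $I^*(\epsilon)\le\infty$ be the least number of charts in an $\epsilon$-optimal multi-chart procedure that is monotone or stable.
\end{define}

Stability says that reading errors which are small relative to $b$ have a small effect on the false alarm exponent. The M-SR and modified M-SR procedures are both monotone and stable.

\begin{rmk}
Some restriction on the regions is needed for counting charts to be meaningful. On a finite alphabet, let $h_1$ take rationally independent values in $(0,\mu]$. Then the exact value of $\log C_n^1$ determines how often each letter has occurred. One chart with an arbitrary region could therefore imitate every rule based on these counts.
\end{rmk}

\section{Multi-Chart Procedures and Their Limits}\label{sec:main}
\subsection{The number of charts for a general family}

For a finite-dimensional subspace $\cH\subset\cM$, define
\[
\Gamma_\cH(\lambda)=\sup\{\E_\lambda\phi:\phi\in\cH\cap\cK\}.
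\]
Let $N(\epsilon)\le\infty$ be the least dimension of a space $\cH$ with
\begin{equation}\label{eq:adequate}
\Gamma_\cH(\lambda)\ge(1-\epsilon)d(\lambda)\quad\text{for all }\lambda\in\Lambda.
\end{equation}
If $\cH$ contains the constants, then $d(\lambda)-\Gamma_\cH(\lambda)$ is the infimum of $D(f_\lambda,q)$ over the exponential family $q\propto ge^\phi$, $\phi\in\cH$. Hence \eqref{eq:adequate} is the design condition of \cite{GBL}, with the finite grid replaced by an exponential family.

\begin{thm}\label{thm:general}
Under (A), for every $0\le\epsilon<1$,
\[
N(\epsilon)\le I^*(\epsilon)\le N(\epsilon)+2.
\]
Moreover, $N(0)=\dim\operatorname{span}\{\ell_\lambda:\lambda\in\Lambda\}$. If some bounded function has negative mean under $g$ and positive mean under every $f_\lambda$, then the upper bound also holds with $\SADD$ in place of $\ADD$ in the definition of $\epsilon$-optimality.
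\end{thm}
\begin{proof}
The proof is in Section \ref{sec:pf3}.
\end{proof}

In particular, $I^*(0)$ is finite if and only if $g$ and all the $f_\lambda$ lie in one finite-dimensional exponential family. This is an analog for charts of the Darmois--Koopman--Pitman theorem on sufficient statistics \cite{Koopman}. The next theorem gives the growth of $I^*(\epsilon)$ for two families that are not exponential.

\begin{thm}\label{thm:rates}
Let $f_\lambda(x)=g(x-\lambda)$ and $\Lambda=[\lo,\hi]$ with $0<\lo<\hi$. As $\epsilon\to0$,
\begin{enumerate}
\item[(a)] $I^*(\epsilon)=\Theta(\log(1/\epsilon))$ if $g(x)=1/(\pi(1+x^2))$;
\item[(b)] $I^*(\epsilon)=\Theta(\epsilon^{-1/3})$ if $g(x)=e^{-|x|}/2$.
\end{enumerate}
The implied constants depend on $\Lambda$ and $\rho$.
\end{thm}
\begin{proof}
The proof is in Section \ref{sec:pf3}.
\end{proof}

\begin{rmk}
For the procedures of \cite{GBL}, the law of large numbers \eqref{eq:lln} below shows that the condition $\min_iD(f_\lambda,f_{\lambda_i})\le\epsilon d(\lambda)$ is necessary for $\epsilon$-optimality. In both families of Theorem \ref{thm:rates}, Pinsker's inequality gives $D(f_\lambda,f_\nu)\ge c(\lambda-\nu)^2$ on $\Lambda$. Those procedures therefore need $\Omega(\epsilon^{-1/2})$ charts.
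\end{rmk}

\subsection{Monotone regions in an exponential family}\label{sec:mono}

Let $f_\lambda(x)=e^{\lambda x-\psi(\lambda)}g(x)$, where $g$ is nondegenerate and the natural parameter space is an open interval. Let $\Lambda$ be a compact set of positive parameters. Fix a grid $\Lambda_D=\{\lambda_1<\cdots<\lambda_I\}$ of positive parameters, and take the likelihood ratio charts $h_i=\ell_{\lambda_i}$. For $\nu>0$ we can write
\[
\ell_\nu(x)=\nu(x-\kappa(\nu)),\qquad\kappa(\nu)=\frac{\psi(\nu)-\mu}{\nu}.
\]
The reference value $\kappa$ is strictly increasing, since $\kappa'(\nu)=d(\nu)/\nu^2$. Put $\kappa_i=\kappa(\lambda_i)$. For $i<I$, let $\lambda_i^*$ be the largest root $\nu\in[\lambda_i,\lambda_{i+1})$ of
\begin{equation}\label{eq:star}
\psi(\nu)-\psi(\lambda_i)=\kappa_{i+1}(\nu-\lambda_i).
\end{equation}
Define the enlarged grid and its rate by
\[
\widehat\Lambda_D=\Lambda_D\cup\bigcup_{i<I}[\lambda_i^*,\lambda_{i+1}],\qquad v(\lambda)=d(\lambda)-\min_{\nu\in\widehat\Lambda_D}D(f_\lambda,f_\nu).
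\]
The rate obtained in \cite{GBL} is the same expression with $\Lambda_D$ in place of $\widehat\Lambda_D$. We use the convention $1/0=\infty$.

\begin{thm}\label{thm:mono}
In this setting, the following statements hold.
\begin{enumerate}
\item[(a)] Every monotone procedure on this bank satisfies $\liminf_{\alpha\to0}\ADD(\tau_\alpha;\lambda)/b\ge1/v(\lambda)^+$ for all $\lambda\in\Lambda$.
\item[(b)] One monotone and stable procedure satisfies $\SADD(\tau_\alpha;\lambda)\le(1+o(1))b/v(\lambda)$ for all $\lambda\in\Lambda$ with $v(\lambda)>0$. If $\lambda$ lies in $\Lambda_D$ or in some $(\lambda_i^*,\lambda_{i+1})$, it satisfies
\[
\SADD(\tau_\alpha;\lambda)\le\frac{b+\frac12\log b}{d(\lambda)}+O(1).
\]
\item[(c)] $\lambda_i^*=\lambda_i$ if and only if $D(f_{\lambda_i},f_{\lambda_{i+1}})\le d(\lambda_i)$.
\end{enumerate}
\end{thm}

By (c), the whole gap between two grid points is covered without first-order loss exactly when the upper chart has nonnegative drift under the lower parameter.

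\begin{cor}\label{cor:gauss}
Let $g=\mathcal N(0,1)$, $f_\lambda=\mathcal N(\lambda,1)$ and $\Lambda=[\lo,\hi]$ with $0<\lo<\hi$. The least size of a positive grid that admits a $0$-optimal monotone procedure is
\begin{equation}\label{eq:count}
1+\left\lceil\log_2\frac{\arctan(\sqrt{2\mu}/\lo)}{\arctan(\sqrt{2\mu}/\hi)}\right\rceil.
\end{equation}
This is at most $1+\lceil\log_2(\hi/\lo)\rceil$, with equality for all small $\rho$.
\end{cor}
\begin{proof}
Theorem \ref{thm:mono} and this corollary are proved in Section \ref{sec:pf3}.
\end{proof}

\section{Extension: Monitoring Several Sources}\label{sec:ext}

Now each observation is a vector $x=(x_1,\ldots,x_L)$ with independent coordinates, all of which change at time $t$. Source $l$ changes from $g_l$ to $f_{l,\lambda_l}=e^{\lambda_lx_l-\psi_l(\lambda_l)}g_l$, in a family of the kind used in Section \ref{sec:mono}. Its parameter lies in a compact set $\Lambda_l\subset(0,\infty)$ with at least two points. Put $\Lambda=\prod_l\Lambda_l$, $\lo_l=\min\Lambda_l$ and $\lo=(\lo_1,\ldots,\lo_L)$. The case $L=1$ is included.

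Fix $0<\delta\le\min_lD(f_{l,\lo_l},g_l)$, and let
\[
\beta=\frac{\mu}{\mu+\delta},\qquad y_l(x)=\lo_lx_l-\psi_l(\lo_l)+\frac{\mu+\delta}{L}.
\]
We use one global chart and one local chart per source, with increments
\begin{equation}\label{eq:bank}
h_0=\ell_{\lo}=\sum_ly_l-\delta,\qquad h_l=\beta y_l,\quad1\le l\le L.
\end{equation}
From the current chart vector $w=(w_0,\ldots,w_L)$, the observer computes
\[
\hat n=\frac{\beta^{-1}\sum_{l\ge1}w_l-w_0}{\delta},\qquad
\hat s_l=\frac{\beta^{-1}w_l+\big(\psi_l(\lo_l)-\frac{\mu+\delta}{L}\big)\hat n}{\lo_l}.
\]
These play the roles of the time since the change and of the post-change sum at source $l$. Let $G_l$ be the uniform distribution on $\Lambda_l$ if this set is finite, and on its convex hull otherwise. The procedure stops as soon as
\begin{equation}\label{eq:rule}
\mu\hat n+\sum_{l=1}^L\log\int e^{\nu\hat s_l-\psi_l(\nu)\hat n}\,G_l(d\nu)\ge\log\frac1{\rho\alpha}.
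\end{equation}

\begin{thm}\label{thm:multi}
In this setting $I^*(0)=L+1$. The rule \eqref{eq:rule} is a stable multi-chart procedure, and for each $\lambda\in\Lambda$,
\[
\ADD(\tau_\alpha;\lambda)\le\frac{b+\frac{L'}2\log b}{d(\lambda)}+O(1),
\]
where $L'$ is the number of infinite sets $\Lambda_l$. If $\mu+\delta<L\min_lD(g_l,f_{l,\lo_l})$, the same bound holds for $\SADD$.
\end{thm}
\begin{proof}
The proof is in Section \ref{sec:pf4}.
\end{proof}

For finite sets with $|\Lambda_l|=I_l$, the rule carries $L+1$ numbers between time slots and uses $O(\sum_lI_l)$ operations per slot. Both quantities are of order $m_\alpha\sum_lI_l$ in \cite{GBL}. The logarithmic term has the form known for mixture procedures in the non-Bayesian problem \cite{SY}. We do not prove a second-order lower bound here.

\begin{rmk}
Suppose instead that source $l$ has $I_l$ arbitrary candidate densities satisfying (A), and that their log-likelihood ratios and the constant $1$ are linearly independent. Then one $\ell_\lambda$, together with the differences obtained by changing one coordinate of $\lambda$, is a basis of the span of all the $\ell_\lambda$. Hence $N(0)=1+\sum_l(I_l-1)$. By Theorem \ref{thm:general}, the window can again be removed, but $I^*(0)$ grows linearly in $\sum_l(I_l-1)$.
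\end{rmk}

\section{Proof}\label{sec:proof}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Supporting Lemmas for the Lower Bounds}

Fix a bank. A \emph{scenario} $\cS$ is a nonempty list of phases $(T_1,p_1),\ldots,(T_J,p_J)$, with durations $T_r>0$ and densities satisfying $D(p_r,g)<\infty$. Since $h_i\in\cM$, the means $\E_{p_r}h_i$ are finite. The cost and the endpoint of $\cS$ are
\[
\operatorname{cost}(\cS)=\sum_rT_r\big(D(p_r,g)+\mu\big),\qquad
w_i(\cS)=\max_{1\le j\le J+1}\sum_{r=j}^JT_r\E_{p_r}h_i,
\]
where an empty sum is zero. Multiplying all durations by a positive factor multiplies both quantities by that factor.

\begin{lem}\label{lem:cost}
Fix $\cS$ and $\eta>0$. As $b\to\infty$, any region $A$ that contains the ball of radius $\eta b$ about $bw(\cS)$ satisfies $\PFA(\tau(A))\ge e^{-(\operatorname{cost}(\cS)+o(1))b}$.
\end{lem}
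\begin{proof}
Let $Q$ generate $\lceil T_rb\rceil$ independent observations from $p_r$, for $r=1,\ldots,J$ in turn, and let $n$ be their total number. The strong law, applied in each phase, gives $\max_k|S^i_{k:n}-\E_QS^i_{k:n}|/b\to0$ in $Q$-probability. Also, $W_n^i$ is within $\log n$ of $\max_kS^i_{k:n}$. Hence the event $F=\{\|W_n-bw(\cS)\|<\eta b\}$ has $Q(F)\to1$. By the data processing inequality,
\[
Q(F)\log\frac1{P_\infty(F)}\le\sum_r\lceil T_rb\rceil D(p_r,g)+\log2.
\]
Finally, $\PFA(\tau(A))\ge e^{-\mu n}P_\infty(F)$.
\end{proof}

\begin{lem}\label{lem:lower}
Fix $\lambda$, let $m=\E_\lambda h$, and let $v\ge0$. Assume one of the following.
\begin{enumerate}
\item[(i)] The procedure is stable, and for every $\eta>0$ some scenario has cost at most $v+\eta$ and $\|w(\cS)-m^+\|\le\eta$.
\item[(ii)] The procedure is monotone, and for every $\eta>0$ some scenario has cost at most $v+\eta$ and $w_i(\cS)\ge m_i^+-\eta$ for all $i$.
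\end{enumerate}
Then $\liminf_{\alpha\to0}\ADD(\tau_\alpha;\lambda)/b\ge1/v$.
\end{lem}
\begin{proof}
Fix $0<s<1/v$. We claim that the distance from $A_\alpha$ to the segment $\{ubm^+:0\le u\le s\}$ is at least $cb$ for all small $\alpha$. If not, there are a sequence $\alpha\to0$, points $w_\alpha\in A_\alpha$ and a number $u\in[0,s]$ with $w_\alpha/b\to um^+$.

In case (i), choose $\theta\in(sv,1)$ and take $\eta$ from Definition \ref{def:proc}. Scale one of the given scenarios by a positive factor close to $u$. This gives a scenario $\cS$ of cost less than $\theta$, with endpoint within $\eta/3$ of $um^+$. Along the sequence, the $\eta b$-neighborhood of $A_\alpha$ eventually contains the ball of radius $\eta b/3$ about $bw(\cS)$. Lemma \ref{lem:cost} then contradicts stability.

In case (ii), scaling by a factor in $(s,1/v)$ gives a scenario of cost less than $1$, with $w_i(\cS)>sm_i$ whenever $m_i>0$. For $i=1,\ldots,I$ in turn, append a phase whose density is $g$ conditioned on $\{h_i>0\}$. This makes $w_i(\cS)$ positive. Cost and endpoint are continuous in the new duration, so we can take it small enough to preserve all earlier strict inequalities. The final scenario has cost less than $1$ and $w_i(\cS)>sm_i^+$ for every $i$. By monotonicity, along the sequence $A_\alpha$ eventually contains a ball of radius $cb$ about $bw(\cS)$. Lemma \ref{lem:cost} gives $\PFA(\tau_\alpha)>\alpha$, a contradiction. This proves the claim.

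Now $W_n^i=S^i_{1:n}-\min_{0\le j<n}S^i_{1:j}+O(\log n)$. The strong law therefore gives
\begin{equation}\label{eq:lln}
W_n/n\to m^+,\qquad P_\pi^\lambda\text{-almost surely}.
\end{equation}
Thus $\max_{n\le sb}\|W_n-nm^+\|=o(b)$ almost surely, and the claim yields $P_\pi^\lambda(\tau_\alpha>sb)\to1$. Since $t$ has finite mean, $\ADD\ge(s-o(1))b$. Let $s\uparrow1/v$.
\end{proof}

\begin{lem}\label{lem:span}
Let $\cH=\operatorname{span}\{h_1,\ldots,h_I\}$. Every monotone or stable procedure on this bank satisfies $\liminf_{\alpha\to0}\ADD(\tau_\alpha;\lambda)/b\ge1/\Gamma_\cH(\lambda)$.
\end{lem}
\begin{proof}
Write $m=\E_\lambda h$ and $\Gamma=\Gamma_\cH(\lambda)$. Jensen's inequality gives $0\le\Gamma\le d(\lambda)$. Since $D(\cdot,g)$ is convex, the set
\[
\mathcal C=\{(T\E_ph,\,y):T>0,\ D(p,g)<\infty,\ y\ge T(D(p,g)+\mu)\}
\]
is a convex cone in $\mathbb R^{I+1}$. We show that $(m,\Gamma)$ lies in its closure.

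Otherwise, separation gives $a\in\mathbb R^I$ and $\theta\in\mathbb R$ such that $a\cdot z\le\theta y$ for all $(z,y)\in\mathcal C$, while $a\cdot m>\theta\Gamma$. Because $y$ can be increased freely, $\theta\ge0$. Because $(m,d(\lambda))\in\mathcal C$, we have $\theta\ne0$. So we may take $\theta=1$. Then $\E_p[a\cdot h]-D(p,g)\le\mu$ for all $p$ with $D(p,g)<\infty$. Taking $p\propto ge^{a\cdot h}\mathbf 1\{|a\cdot h|\le M\}$ and letting $M\to\infty$ shows that $a\cdot h\in\cK$. Hence $a\cdot m\le\Gamma$, a contradiction.

Scenarios with one phase therefore satisfy the hypotheses of Lemma \ref{lem:lower} with $v=\Gamma$.
\end{proof}

\subsection{Supporting Lemmas for the Upper Bounds}

We use a linear combination $a\cdot W_n$ as a substitute for the chart with increment $a\cdot h$. The difficulty is that the charts restart at different times, so the combination may be large under $P_\infty$. Say that a weight vector $a$ has \emph{load} at most $M$ if
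\[
\E_\infty[e^{a\cdot W_\sigma-\mu\sigma};\,\sigma<\infty]\le M\quad\text{for every stopping time }\sigma\ge1.
\]

\begin{lem}\label{lem:load}
Suppose that $\phi=a\cdot h$ belongs to $\cK$.
\begin{enumerate}
\item[(i)] If $a_j>0$, $a_i\le0$ for all $i\ne j$, and $\E_ge^{h_j}=e^\mu$, then $a$ has load at most $1/\rho$.
\item[(ii)] If $a$ has just two nonzero coordinates $a_i,a_j$, both in $(0,1)$, then $a$ has load at most $3\rho^{-2}/(1-\max(a_i,a_j))$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that nonnegative integrable adapted processes satisfy $V_0=0$ and $V_n\le(V_{n-1}+Y_{n-1})e^{\phi(X_n)}$. Then $e^{-\mu n}V_n-\sum_{0\le q<n}e^{-\mu q}Y_q$ is a $P_\infty$-supermartingale. Optional stopping and Fatou's lemma give
\begin{equation}\label{eq:super}
\E_\infty[e^{-\mu\sigma}V_\sigma;\,\sigma<\infty]\le\sum_{q\ge0}e^{-\mu q}\E_\infty Y_q.
\end{equation}
For the SR statistic $R_n^\phi$ with increment $\phi$, we can take $Y_q=1$, and the right side is $1/\rho$.

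(i) Write $h_j=p\phi+\sum_{i\ne j}p_ih_i$, with $p=1/a_j$ and $p_i=-a_i/a_j\ge0$. Let $s$ be the sum of these coefficients. If $s<1$, H\"older's inequality would give $\E_ge^{h_j}\le e^{s\mu}<e^\mu$. So $s\ge1$.

For positive numbers $x_{rk}$ and exponents $u_r\ge0$ with sum $s\ge1$, we have
\[
\sum_k\prod_rx_{rk}^{u_r}\le\prod_r\Big(\sum_kx_{rk}\Big)^{u_r}.
\]
Indeed, after normalizing each $\sum_kx_{rk}$ to $1$, we have $x_{rk}^{u_r}\le x_{rk}^{u_r/s}$, and H\"older's inequality applies. The inequality also holds with maxima in place of sums. For either type of chart, it follows that $W_n^j\le p\log R_n^\phi+\sum_{i\ne j}p_iW_n^i$. This says $a\cdot W_n\le\log R^\phi_n$, and \eqref{eq:super} completes the proof.

(ii) Let $V_n=(R_n^i)^{a_i}(R_n^j)^{a_j}$, so that $V_n\ge e^{a\cdot W_n}$. We have $R_n^i=(1+R_{n-1}^i)e^{h_i(X_n)}$, and $(1+x)^u\le1+x^u$ for $0<u<1$. So \eqref{eq:super} applies with $Y_q=1+(R_q^i)^{a_i}+(R_q^j)^{a_j}$. Since $\E_\infty R_q^i\le e^{\mu q}/\rho$, Jensen's inequality gives
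\[
\sum_{q\ge0}e^{-\mu q}\E_\infty(R_q^i)^{a_i}\le\frac{1/\rho}{1-(1-\rho)^{1-a_i}}\le\frac1{\rho^2(1-a_i)}.
\]
The same bound holds for $j$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:mix}
Let $\omega$ be a nonzero finite measure on a bounded set of weight vectors. Suppose that each $a$ in this set has load at most $M(a)$, where $\int M\,d\omega\le1$. Put
\[
\Phi(w)=\log\int e^{a\cdot w}\,\omega(da),\qquad A_\alpha=\{\Phi\ge b\}.
\]
\begin{enumerate}
\item[(i)] This is a stable multi-chart procedure. It is monotone if all weights are nonnegative.
\item[(ii)] Let $\mathcal I$ be the set of charts that receive a negative weight from some $a$. Fix $\lambda$, $v>0$ and $\gamma\ge0$. Suppose that $\E_\lambda h_i>0$ for all $i\in\mathcal I$, and that for all large $b$ the set $B_b=\{a:\E_\lambda[a\cdot h]\ge v-C/b\}$ has $\omega(B_b)\ge cb^{-\gamma}$. Then
\[
\ADD(\tau_\alpha;\lambda)\le\frac{b+\gamma\log b}{v}+O(1).
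\]
If also $\E_gh_i<0$ for all $i\in\mathcal I$, the same bound holds for $\SADD$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For any level $x$, let $\sigma=\tau(\{\Phi\ge x\})$. Then
\[
e^x\,\PFA(\sigma)\le\E_\infty[e^{\Phi(W_\sigma)-\mu\sigma};\,\sigma<\infty]\le\int M\,d\omega\le1.
\]
The function $\Phi$ is Lipschitz, say with constant $K$. So the $\eta b$-neighborhood of $A_\alpha$ lies in $\{\Phi\ge(1-K\eta)b\}$, which proves stability. The statement on monotonicity is clear.

(ii) Let $\bar a$ be the barycenter of $\omega$ restricted to $B_b$. Jensen's inequality gives $\Phi(w)\ge\bar a\cdot w+\log\omega(B_b)$. Condition on $t=k$. For $n\ge k$,
\[
S^i_{k:n}\le W_n^i\le S^i_{k:n}+Z_i,\qquad Z_i=\log\Big(R^i_{k-1}+\sum_{j\ge k}e^{-S^i_{k:j-1}}\Big)\ge0.
\]
Put $U_j=\sum_{q=k}^{k+j-1}\bar a\cdot h(X_q)$. Since the weights are bounded, we obtain
\begin{equation}\label{eq:countvisits}
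(\tau_\alpha-k)^+\le\#\{j\ge1:U_j<b'+Z\},
\end{equation}
where $b'=b+\gamma\log b+C$ and $Z=C\sum_{i\in\mathcal I}Z_i$.

The walk $U$ has drift at least $v-C/b$, and an exponential moment of $|U_1|$ is bounded uniformly in $b$. Hence $\E e^{-sU_1}\le1-c$ for some $s>0$ and all large $b$. It follows that $H=\#\{j\ge0:U_j<1\}$ has a uniformly bounded second moment.

By Lorden's inequality \cite{Lorden70}, the mean overshoot of $U$ over any positive level is at most $\E(U_1^+)^2/\E U_1$. Wald's identity then bounds the mean first passage time above $b'$ by
\[
\frac{b'}{v-C/b}+O(1)=\frac{b+\gamma\log b}{v}+O(1).
\]
By the strong Markov property, the number of later visits below $b'$ is stochastically dominated by $H$. So is the total number of visits to any interval $[b'+r,b'+r+1)$. From \eqref{eq:countvisits} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:delayk}
\E_k^\lambda(\tau_\alpha-k)^+\le\frac{b+\gamma\log b}{v}+C+C\sum_{r=0}^\infty P_k^\lambda(Z>r)^{1/2}.
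\end{equation}

For $i\in\mathcal I$ and a small $s\in(0,1)$, subadditivity of $x\mapsto x^s$ gives
\[
\E_k^\lambda e^{sZ_i}\le\sum_{j=1}^{k-1}(\E_ge^{sh_i})^j+\sum_{j\ge0}(\E_\lambda e^{-sh_i})^j.
\]
The second sum is finite because $\E_\lambda h_i>0$. The first is at most $Ce^{\mu k}$, and it is bounded in $k$ if $\E_gh_i<0$. By Markov's inequality, the sum in \eqref{eq:delayk} is $O(k)$ in general, and $O(1)$ if $\E_gh_i<0$ for all $i\in\mathcal I$. Averaging over the prior, or taking the supremum over $k$, proves the two bounds.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}\label{sec:pf3}

Let $\varrho(z)=e^z-1-z$. This function is convex, and $\varrho(z)\ge e^{-1}\min(z^2,|z|)$. For $\phi\in\cK$ we have $\E_\lambda e^{\phi-\ell_\lambda}\le1$, and therefore
\begin{equation}\label{eq:loss}
d(\lambda)-\E_\lambda\phi\ge\E_\lambda\varrho(\phi-\ell_\lambda).
\end{equation}

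\begin{proof}[Proof of Theorem \ref{thm:general}]
By Lemma \ref{lem:span}, the increments of an $\epsilon$-optimal monotone or stable procedure span a space satisfying \eqref{eq:adequate}. Hence $I^*(\epsilon)\ge N(\epsilon)$.

If $\ell_\lambda\in\cH$, then $\Gamma_\cH(\lambda)=d(\lambda)$. Conversely, if $\Gamma_\cH(\lambda)=d(\lambda)$, then \eqref{eq:loss} shows that $\ell_\lambda$ is a limit in $L^1(f_\lambda)$ of elements of $\cH$. Finite-dimensional spaces are closed, so $\ell_\lambda\in\cH$. This identifies $N(0)$.

For the upper bound, let $\cH$ satisfy \eqref{eq:adequate} and have dimension $N(\epsilon)<\infty$. We first show that
\[
\mathcal B=\{\phi\in\cH\cap\cK:\sup_\lambda\E_\lambda\phi>0\}
\]
is bounded. Otherwise there are $\phi_n\in\mathcal B$ with $\|\phi_n\|\to\infty$ and $\phi_n/\|\phi_n\|\to\phi\ne0$, for some norm on $\cH$. Since $\E_ge^{\phi_n}\le e^\mu$, Fatou's lemma forces $\phi\le0$ almost everywhere. By (A), the function $\lambda\mapsto\E_\lambda\min(|\phi|,1)$ is continuous and positive on a compact set. So $\sup_\lambda\E_\lambda\phi<0$. The convergence holds in $L^1(f_\lambda)$ uniformly in $\lambda$, so this contradicts $\phi_n\in\mathcal B$.

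Choose a bounded $h_0$ with $\E_ge^{h_0}=e^\mu$ and $\inf_\lambda\E_\lambda h_0>0$. The constant $\mu$ is always a possible choice. Under the last hypothesis of the theorem, take instead a positive multiple of the given function, so that also $\E_gh_0<0$.

Complete $h_0$ to a basis $h_0,\phi_1,\ldots,\phi_{J-1}$ of $\cH+\mathbb Rh_0$, where $J\le N(\epsilon)+1$. Put $\phi_J=-\sum_{i<J}\phi_i$ and
\[
h_i=h_0/2+\delta\phi_i,\qquad1\le i\le J.
\]
Since $\E_ge^{h_0/2}\le e^{\mu/2}$, for small $\delta>0$ each $h_i$ lies in $\cK$ and has $\inf_\lambda\E_\lambda h_i>0$. If $\E_gh_0<0$, we can also ensure $\E_gh_i<0$. The bank $h_0,\ldots,h_J$ has at most $N(\epsilon)+2$ charts.

The functions $h_1,\ldots,h_J$ form a basis of $\cH+\mathbb Rh_0$, and their sum is $Jh_0/2$. So each $\phi\in\mathcal B$ can be written as
\[
\phi=\sum_{i=1}^Ju_ih_i=\frac{MJ}2h_0-\sum_{i=1}^J(M-u_i)h_i,
\]
where the constant $M>0$ bounds all the $|u_i|$ over $\mathcal B$. By Lemma \ref{lem:load}(i), the weight vector on the right has load at most $1/\rho$.

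Take a sequence dense in $\mathcal B$, and let $\omega$ give mass $\rho2^{-j}$ to the weight vector of its $j$th term, $j\ge1$. Apply Lemma \ref{lem:mix} with $\gamma=0$ to each atom with positive mean under $f_\lambda$. This gives one stable procedure with $\limsup\ADD/b\le1/\Gamma_\cH(\lambda)$ for all $\lambda$. If $\E_gh_0<0$, the same holds for $\SADD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
By Theorem \ref{thm:general}, it suffices to estimate $N=N(\epsilon)$. We use two facts.

First, suppose that $1\in\cH$ and $\ell_\lambda+z\in\cH$, where $|z|\le1$. Then $\ell_\lambda+z-\log\E_\lambda e^z\in\cH\cap\cK$, so
\begin{equation}\label{eq:up}
d(\lambda)-\Gamma_\cH(\lambda)\le\log\E_\lambda e^z-\E_\lambda z\le\E_\lambda\varrho(z)\le\E_\lambda z^2.
\end{equation}
Since $d(\lambda)\ge\mu$, condition \eqref{eq:adequate} holds once the right side is at most $\mu\epsilon$ for each $\lambda$.

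Second, suppose that $\cH$ satisfies \eqref{eq:adequate}, and fix a bounded interval $J$. The densities $f_\lambda$ are uniformly bounded below on $J$, and $d$ is bounded. By \eqref{eq:loss}, each $\lambda$ has a $\phi_\lambda\in\cH$ with
\begin{equation}\label{eq:down}
\int_J\varrho(\phi_\lambda-\ell_\lambda)\,dx\le C\epsilon.
\end{equation}

\emph{(a) Upper bound.} The function $\nu\mapsto\ell_\nu(x)=\mu+\log(1+x^2)-\log(1+(x-\nu)^2)$ is analytic and bounded, uniformly in $x\in\mathbb R$, on the complex $\frac12$-neighborhood of $\Lambda$. For such functions, polynomial interpolation at $n$ Chebyshev points of $\Lambda$ has uniform error at most $Ce^{-cn}$ \cite[Theorem 8.2]{Trefethen}. Let $\cH$ be spanned by $1$ and the functions $\ell_\nu$ at these points. Then \eqref{eq:up} gives $N=O(\log(1/\epsilon))$.

\emph{(a) Lower bound.} Let $\cH$ have dimension $N$ and satisfy \eqref{eq:adequate}. With $J=[0,1]$, \eqref{eq:down} and the Cauchy--Schwarz inequality give $\|\phi_\lambda-\ell_\lambda\|_{L^1(J)}\le C\sqrt\epsilon$.

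Take $n=N+2$ equally spaced points $\lo=\nu_1<\cdots<\nu_n=\hi$. There are real numbers $u_k$ with $\sum_ku_k\phi_{\nu_k}=0$, $\sum_ku_k=0$ and $\max_k|u_k|=1$. Then
\[
F(x)=\sum_ku_k\log(1+(x-\nu_k)^2)\quad\text{satisfies}\quad\|F\|_{L^1(J)}\le Cn\sqrt\epsilon.
\]
Write $F'=P/Q$, where $Q(x)=\prod_k(1+(x-\nu_k)^2)$ and $\deg P<2n$. Choose $k$ with $|u_k|=1$, and put $z=\nu_k+\sqrt{-1}$. The residue of $F'$ at $z$ is $u_k$. Hence
\[
|P(z)|=|Q'(z)|\ge\prod_{j\ne k}|\nu_k-\nu_j|\ge\Big(\frac{\hi-\lo}{2e}\Big)^{n-1},
\]
where we used $(k-1)!\,(n-k)!\ge(n-1)!\,2^{1-n}$.

By Bernstein's lemma, a polynomial of degree less than $2n$ is bounded on a fixed compact subset of $\mathbb C$ by $C^n$ times its maximum modulus on $J$. Also $Q\le C^n$ on $J$. Therefore $M=\max_J|F'|\ge c^n$.

Since $M\le n$ and $|F''|\le2n$, we have $|F'|\ge M/2$ on a subinterval of $J$ of length $M/(4n)$. Thus $\|F\|_{L^1(J)}\ge M^3/(128n^2)$. Comparing the two bounds on $F$ gives $\epsilon\ge c^n$, so $N=\Omega(\log(1/\epsilon))$.

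\emph{(b) Upper bound.} Here $\ell_\nu(x)=\mu+|x|-|x-\nu|$. Split $\Lambda$ into $n$ cells of equal length $\Delta\le1$. Interpolate $\ell_\lambda$ linearly in $\lambda$ between the endpoints of its cell. The error is at most $\Delta$, and it vanishes when $x$ is outside that cell. By \eqref{eq:up}, a space of dimension at most $n+2$ has loss at most $\Delta^3$. So $N=O(\epsilon^{-1/3})$.

\emph{(b) Lower bound.} Let $\cH$ have dimension $N$ and satisfy \eqref{eq:adequate}. Split $J=\Lambda$ into $n=2N$ cells of equal length $\Delta$. Let $\Pi$ map a function to its vector of cell averages in $\mathbb R^n$. By \eqref{eq:down} and Jensen's inequality,
\[
\min\{\|\Pi(\phi_\lambda-\ell_\lambda)\|_2^2,\,1\}\le C\epsilon/\Delta.
\]
If the right side is at least $1$, then $N\ge c/\epsilon$ and we are done. Otherwise every $\Pi\ell_\lambda$ is within Euclidean distance $\sqrt{C\epsilon/\Delta}$ of $\Pi\cH$.

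If $\nu$ is the midpoint of cell $j$, then $\ell_\nu-\frac12(\ell_{\nu-\Delta/2}+\ell_{\nu+\Delta/2})$ is a tent of height $\Delta/2$ supported on that cell. Its image under $\Pi$ is $(\Delta/4)e_j$, where $e_j$ is the $j$th unit vector. So each $(\Delta/4)e_j$ is within $2\sqrt{C\epsilon/\Delta}$ of $\Pi\cH$.

The squared distances from $e_1,\ldots,e_n$ to $\Pi\cH$ sum to $n-\dim\Pi\cH\ge n/2$. One of them is therefore at least $1/2$. Hence $\Delta^2/32\le4C\epsilon/\Delta$, which gives $N=\Omega(\epsilon^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
For $\nu\in[\lambda_i,\lambda_{i+1}]$, we have $\ell_\nu=a_i(\nu)h_i+a_{i+1}(\nu)h_{i+1}$, where
\[
a_i(\nu)=\frac{\nu(\kappa_{i+1}-\kappa(\nu))}{\lambda_i(\kappa_{i+1}-\kappa_i)},\qquad
a_{i+1}(\nu)=\frac{\nu(\kappa(\nu)-\kappa_i)}{\lambda_{i+1}(\kappa_{i+1}-\kappa_i)}.
\]
In the open interval, both weights are positive and $a_{i+1}<1$. The numerator of $a_i$ equals $\nu\kappa_{i+1}-\psi(\nu)+\mu$. So $a_i$ is strictly concave, with $a_i(\lambda_i)=1$ and $a_i(\lambda_{i+1})=0$. Equation \eqref{eq:star} says that $a_i(\nu)=1$. Consequently $a_i<1$ on $(\lambda_i^*,\lambda_{i+1})$, and $a_i'(\lambda_i^*)\le0$, that is,
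\begin{equation}\label{eq:slope}
\psi'(\lambda_i^*)\ge\kappa_{i+1}.
\end{equation}

\emph{Part (c).} By strict concavity, $\lambda_i^*=\lambda_i$ exactly when $\psi'(\lambda_i)\ge\kappa_{i+1}$. This is the condition $\E_{\lambda_i}\ell_{\lambda_{i+1}}\ge0$, which is the stated inequality.

\emph{Part (b).} Let $\omega$ have an atom of mass $c$ at each unit vector. For each $i<I$, add the image under $\nu\mapsto a(\nu)$ of the measure
\[
c\,\big(1-\max(a_i(\nu),a_{i+1}(\nu))\big)\,d\nu\quad\text{on }(\lambda_i^*,\lambda_{i+1}).
\]
By Lemma \ref{lem:load}, Lemma \ref{lem:mix} applies when $c$ is small. No weight is negative, so $\mathcal I$ is empty.

Every neighborhood of a point of $\widehat\Lambda_D$ receives positive mass, and $\E_\lambda\ell_\nu$ is continuous in $\nu$. So Lemma \ref{lem:mix}(ii) applies with $\gamma=0$ and any $v\in(0,v(\lambda))$. This proves the first bound.

If $\lambda\in\Lambda_D$, the lemma applies with $v=d(\lambda)$ and $\gamma=0$. If $\lambda\in(\lambda_i^*,\lambda_{i+1})$, the parameters with $|\nu-\lambda|\le b^{-1/2}$ have mass at least $cb^{-1/2}$ and satisfy $D(f_\lambda,f_\nu)\le C/b$. The lemma then applies with $v=d(\lambda)$ and $\gamma=1/2$.

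\emph{Part (a).} Put $\xi=\psi'(\lambda)$ and $\xi_i=\psi'(\lambda_i)$. Then $m_j=\E_\lambda h_j=\lambda_j(\xi-\kappa_j)$ and $d(\lambda_i)=\lambda_i(\xi_i-\kappa_i)>0$. We apply Lemma \ref{lem:lower}(ii).

If $\xi\le\kappa_1$, then $m^+=0$, and arbitrarily short scenarios give the bound $\infty$. Assume now that $\xi>\kappa_1$. We exhibit a scenario with endpoint at least $m^+$ and cost at most $v(\lambda)$. Endpoints are nonnegative, so only the charts with $\kappa_j<\xi$ need checking.

\emph{Case 1: $\lambda\in\widehat\Lambda_D$.} Use the single phase $(1,f_\lambda)$. Its endpoint is $m^+$ and its cost is $d(\lambda)=v(\lambda)$.

\emph{Case 2: $\lambda<\lambda_1$.} Take $i=1$ and the single phase
\begin{equation}\label{eq:onephase}
(T,f_{\lambda_i}),\qquad T=\frac{\xi-\kappa_i}{\xi_i-\kappa_i}.
\end{equation}
Its cost is $\lambda_i(\xi-\kappa_i)=\E_\lambda\ell_{\lambda_i}\le v(\lambda)$. As functions of $\kappa$, the lines $T(\xi_i-\kappa)$ and $\xi-\kappa$ meet at $\kappa_i$. Here $T<1$, so the first line dominates for all $\kappa\ge\kappa_1$, as required.

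\emph{Case 3: for some $i$, $\lambda>\lambda_i$ and either $i=I$ or $\xi\le\kappa_{i+1}$.} Use \eqref{eq:onephase} again. Now $T>1$, so the first line dominates for $\kappa\le\kappa_i$. This covers all the charts that need checking.

\emph{Case 4: $\lambda_i<\lambda<\lambda_i^*$ and $\xi>\kappa_{i+1}$.} This is the only remaining case. With $\xi^*=\psi'(\lambda_i^*)$, we have $\kappa_i<\xi_i<\kappa_{i+1}<\xi<\xi^*$. Use the phase $(T_1,f_{\lambda_i})$ followed by $(T_2,f_{\lambda_i^*})$, where
\[
T_2=\frac{\xi-\kappa_{i+1}}{\xi^*-\kappa_{i+1}}\in(0,1),\qquad
T_1=(1-T_2)\frac{\kappa_{i+1}-\kappa_i}{\xi_i-\kappa_i}>1-T_2.
\]
The line $T_2(\xi^*-\kappa)$ meets $\xi-\kappa$ at $\kappa_{i+1}$ and dominates it to the right. The line $T_1(\xi_i-\kappa)+T_2(\xi^*-\kappa)$ meets $\xi-\kappa$ at $\kappa_i$ and dominates it to the left. So the endpoint is at least $m^+$.

By \eqref{eq:star}, $\ell_{\lambda_i^*}(x)=\lambda_i(x-\kappa_i)+(\lambda_i^*-\lambda_i)(x-\kappa_{i+1})$. Using the two meeting points, we find that the cost is
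\[
T_1\lambda_i(\xi_i-\kappa_i)+T_2\ell_{\lambda_i^*}(\xi^*)
=\lambda_i(\xi-\kappa_i)+(\lambda_i^*-\lambda_i)(\xi-\kappa_{i+1})
=\E_\lambda\ell_{\lambda_i^*}\le v(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
By Theorem \ref{thm:mono}, a $0$-optimal monotone procedure exists exactly when $\Lambda\subset\widehat\Lambda_D$. Here $\psi'(\lambda)=\lambda$ and $\kappa(\nu)=\nu/2-\mu/\nu$. So $\kappa(\nu)\le\psi'(\lambda)$ is equivalent to
\[
\nu\le F(\lambda):=\lambda+\sqrt{\lambda^2+2\mu}.
\]
Put $\vartheta(\lambda)=\arctan(\sqrt{2\mu}/\lambda)$. The identity $\cot\vartheta+\csc\vartheta=\cot(\vartheta/2)$ gives $\vartheta(F(\lambda))=\vartheta(\lambda)/2$. Hence exactly $n=\lceil\log_2(\vartheta(\lo)/\vartheta(\hi))\rceil$ of the iterates $\lo,F(\lo),F(F(\lo)),\ldots$ are less than $\hi$. These iterates and $\hi$ form a grid of size $n+1$ with $\widehat\Lambda_D=\Lambda$.

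Conversely, suppose that $\Lambda\subset\widehat\Lambda_D$. Then $\lambda_1\le\lo$ and $\lambda_I\ge\hi$. Given $\lambda\in[\lo,\hi)$, choose $i$ with $\lambda_i\le\lambda<\lambda_{i+1}$. The points just to the right of $\lambda$ lie in $\widehat\Lambda_D$, so $\lambda_i^*\le\lambda$. By \eqref{eq:slope}, $\lambda_{i+1}\in(\lambda,F(\lambda)]$. Applying this to the $n$ iterates gives $n$ distinct grid points above $\lo$. So $I\ge n+1$.

Finally, concavity of $\arctan$ on $[0,\infty)$ gives $\vartheta(\lo)/\vartheta(\hi)\le\hi/\lo$, and this ratio tends to $\hi/\lo$ as $\rho\to0$. The last assertion follows because the ceiling function is left-continuous.
\end{proof}

\subsection{Proofs for Section \ref{sec:ext}}\label{sec:pf4}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $\xi$ be the vector with coordinates $\xi_l=\psi_l'(\lo_l)$.

\emph{Lower bound.} Replace the $l$th coordinate of $\lo$ by a larger point of $\Lambda_l$. This changes $\ell_{\lo}$ by a nonzero multiple of $x_l-z_l$, where $z_l>\xi_l$ is the slope of a chord of $\psi_l$. These $L$ affine functions vanish at $z=(z_1,\ldots,z_L)$, whereas $\ell_{\lo}(z)>\ell_{\lo}(\xi)=d(\lo)>0$. So the $\ell_\lambda$ span all affine functions of $x$. The coordinates are independent and nondegenerate, so this space has dimension $L+1$. Theorem \ref{thm:general} gives $I^*(0)\ge L+1$.

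\emph{Upper bound.} By Jensen's inequality, $\E_ge^{h_l}\le(\E_ge^{y_l})^\beta=e^{\mu/L}$ for $l\ge1$. Moreover, for every $\lambda\ge\lo$,
\begin{equation}\label{eq:ypos}
\E_\lambda y_l\ge y_l(\xi)=D(f_{l,\lo_l},g_l)+\frac{\mu+\delta}L\ge\delta.
\end{equation}
So \eqref{eq:bank} is a bank, and its local charts have positive post-change drift.

Take $\nu$ in the support of $G=\prod_lG_l$, and put $u_l=\nu_l/\lo_l\ge1$. Then $\ell_\nu=\sum_lu_ly_l-\zeta$ for a constant $\zeta=\zeta(\nu)$. Since $\lo$ maximizes $\nu\mapsto\ell_\nu(\xi)$, we have $\ell_\nu(\xi)\le\sum_ly_l(\xi)-\delta$. Together with \eqref{eq:ypos}, this gives
\[
\zeta\ge\delta+\sum_l(u_l-1)y_l(\xi)\ge\delta\max_lu_l.
\]
Therefore, in the representation
\[
\ell_\nu=\frac\zeta\delta\,h_0-\sum_{l=1}^L\frac1\beta\Big(\frac\zeta\delta-u_l\Big)h_l=:a(\nu)\cdot h,
\]
the global chart has a positive weight and all other weights are nonpositive. By Lemma \ref{lem:load}(i), $a(\nu)$ has load at most $1/\rho$.

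Let $\omega$ be the image of $\rho G$ under $\nu\mapsto a(\nu)$. Consider the linear functional on affine functions that sends $h_i$ to $w_i$ for $0\le i\le L$. It sends $1$ to $\hat n$ and $x_l$ to $\hat s_l$. Hence
\[
a(\nu)\cdot w=\mu\hat n+\sum_l\big(\nu_l\hat s_l-\psi_l(\nu_l)\hat n\big),
\]
and the region of Lemma \ref{lem:mix} is exactly \eqref{eq:rule}. In particular, the procedure is stable and has $\PFA\le\alpha$.

Fix $\lambda\in\Lambda$. Consider the $\nu$ with $\nu_l=\lambda_l$ when $\Lambda_l$ is finite, and $|\nu_l-\lambda_l|\le b^{-1/2}$ otherwise. They have $G$-mass at least $cb^{-L'/2}$ and satisfy $\E_\lambda\ell_\nu\ge d(\lambda)-C/b$. Lemma \ref{lem:mix}(ii) with $\gamma=L'/2$ gives the bound on $\ADD$, and hence $I^*(0)\le L+1$.

Finally, $\E_gy_l=(\mu+\delta)/L-D(g_l,f_{l,\lo_l})$. This is negative under the last hypothesis of the theorem, which gives the bound on $\SADD$.
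\end{proof}

\section{Numerical Examples}\label{sec:num}

We evaluate our first-order formulas on three examples from \cite{GBL}, all with $\rho=0.01$. The figures describe the limit $\alpha\to0$ and do not come from simulation.

The first example is a Gaussian mean in $[0.37,2.63]$, for which the two-point grid $\{0.5483,1.4517\}$ gives the M-SR procedure a loss of about $0.2$. By Theorem \ref{thm:multi}, two suitable charts with a stable region have no first-order loss. With a monotone region, \eqref{eq:count} shows that four likelihood ratio charts are necessary and sufficient. The grid $\{0.37,0.74,1.48,2.63\}$ is one choice.

The second example has the Gaussian grid $\{0.4,1.6,2.8\}$ and true mean $1$. Here $\widehat\Lambda_D\approx\{0.4\}\cup[1.187,2.8]$. The optimal rate is $d(1)\approx0.510$. The M-SR procedure has rate $0.330$, while the best monotone region on the same three charts has rate $0.492$.

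The third example has three sources with an increase in variance, seven candidates per source, and a window of length $200$. The likelihood tables of the window-based procedure hold $3\cdot7\cdot201=4221$ numbers. Theorem \ref{thm:multi}, applied to the squared observations, attains first-order optimality with four charts.

\section{Conclusion}\label{sec:con}

We have counted the fixed charts needed for Bayesian QCD when the alarm region is monotone or stable. Under (A), the count is within two of a linear approximation dimension. It equals $L+1$ for first-order optimality with $L$ one-sided exponential family sources. For monotone regions and likelihood ratio charts in a one-sided one-parameter exponential family, we have also found the exact first-order delay of every grid. We have not determined whether the lower bounds hold for all Borel regions when the observations are continuous, or whether charts from outside the family can reduce the count \eqref{eq:count}.

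\end{document}
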